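# Random Windows against Drift Adversarials: Drift Detection at the Cost of Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most drift detectors apply a two-sample test to two windows of a stream. The guarantees of such a test require i.i.d. data, and an adversary can void them by making the stream drift inside the windows. We show that a random data selection stage restores these guarantees. If every concept lasts at least $c$ steps, a window of length about $m\exp\big(O(\sqrt{\log m/c}+\log m/c)\big)$ yields $m$ observations whose joint law is close in total variation to that of an i.i.d. sample from the window mean. The selection needs neither the data nor the change points, and the rate is optimal even if both are known. For $c\gg\log m$, every two-sample test therefore keeps its level and power under adversarial drift, at the cost of a factor $1+o(1)$ in data. For $c\ll\log m$, we construct a metric and a drift of maximal size that no detector notices on windows far longer than two-sample testing requires.

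## 1 Introduction

The distribution behind a data stream often changes over time, which is called concept drift [2]. In system monitoring, such a change may be the only sign of a fault or an intrusion. A detector should therefore work even if an adversary chooses the drift.

Hinder, Vaquet, and Hammer [1] introduced *drift adversarials*, streams whose drift a detector misses. They showed that, at infinite sampling rate, a two-window detector based on a metric sees exactly whether the mean distributions of its windows differ. Their attacks and their problem-tailored detectors both rest on this principle. For finite samples it fails. A window containing drift is not an i.i.d. sample from its mean, and this can silence a sample-optimal test (Section 3.1).

This work determines what it costs to make the principle true. We assume only that each concept lasts $c$ steps. The data space, the concepts, and the change points are arbitrary and unknown. We construct a random subset of the window that turns every such stream into an i.i.d. sample from its mean, up to a small error in total variation. Once $c$ is large compared with the logarithm of the sample size, the subset can contain almost the whole window. A logarithmic lifetime is also necessary for constant overhead, both for selection rules and, for some metrics, for arbitrary detectors.

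The closest earlier results are of two kinds. Finite de Finetti bounds [3, 4], recently refined in [5], concern uniform subsamples. In our setting, their worst-case guarantee requires windows of length $n\gtrsim m^2/c$. Garg et al. [6] test properties of a mean distribution from a few observations per source. They design tests for particular problems on finite alphabets, and they note that a Poisson number of observations from each source recovers the i.i.d. model. Both steps use the knowledge of which observation comes from which source. A drift detector lacks this knowledge, and we show how to obtain Poisson counts without it.

Section 2 fixes the setup. Section 3 presents the attack, the defense, and the lower bounds. Section 4 applies them to monitoring, and Section 5 concludes. The main proofs are in the appendix.

## 2 Concept Drift and Persistent Concepts

A *stream* consists of independent observations $X_i\sim\mathcal D_i$ in a measurable space $\mathcal X$. It has *drift* if the $\mathcal D_i$ are not all equal. A *window* $W$ is an interval of time points, and its *mean* is
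$$\mathcal D_W=|W|^{-1}\sum_{i\in W}\mathcal D_i .$$
We write $\mathrm{TV}$ for total variation distance. An *integral probability metric* has the form $d(P,Q)=\sup_{f\in\mathcal F}|\int f\,dP-\int f\,dQ|$, where the functions in $\mathcal F$ take values in $[0,1]$.

A stream is *$c$-persistent on $W$* if $W$, with its two ends glued together, can be cut into arcs of at least $c$ time points on each of which $\mathcal D_i$ is constant. This covers every window made of stationary segments of length at least $c$. By the gluing, it also covers every window spanning a whole number of periods of a periodic stream whose concepts last $c$ steps.

The detector knows the lower bound $c$. It cannot in general locate the change points, since $c$ observations may be far too few to tell neighboring concepts apart.

## 3 Attacks and Defenses in the Finite Case

### 3.1 Masking Adversarials

The attacks in [1] exploit a weak metric or equal window means. The following attack needs neither.

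On an alphabet of size $O(k)$, a constant total variation distance can be detected from $O(k^{2/3})$ i.i.d. observations, and this is optimal [7]. The test in [7] uses the counts $A_x,B_x$ of each observed symbol in the two samples. It rejects if
$$Z=\sum_x\frac{(A_x-B_x)^2-A_x-B_x}{A_x+B_x}$$
exceeds a positive threshold.

Take two windows of length $n\le k$, with $2c\mid n$. In their first halves, both run through the same $n/(2c)$ point masses, each for $c$ steps. Their second halves are uniform on two further, disjoint sets of size $k$. The means have distance $1/2$.

Each shared symbol contributes $-1$ to $Z$. Any other symbol seen $j$ times contributes $j-1\le\binom j2$, and these contributions have total expectation at most $n^2/(4k)$. Markov's inequality gives
$$\mathbb P[Z>0]\le nc/(2k).$$
For $c=\lceil\log k\rceil$, the detector thus stays silent on windows of length $o(k/\log k)$. The next subsection brings the required length back to $O(k^{2/3})$.

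### 3.2 Random Windows

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $m\ge1$, $1\le c\le n$, $\delta\in(0,1/2]$, and $L=\log(m/\delta)$. Suppose that*
$$n\ \ge\ (m+L)\exp\Big(C\sqrt{L/c}+C\,L/c\Big).\tag{1}$$
*Then there are random distinct indices $I_1,\dots,I_m\in W=\{1,\dots,n\}$, independent of the data and with a law depending only on $n,m,c,\delta$, such that*
$$\mathrm{TV}\Big(\mathrm{Law}(X_{I_1},\dots,X_{I_m}),\ \mathcal D_W^{\otimes m}\Big)\le\delta\tag{2}$$
*for every data space and every stream that is $c$-persistent on $W$.*

To obtain (2), we want the numbers of selected points in the stationary segments to be independent Poisson variables, for all admissible segmentations at once. A Poisson process has this property, but it selects many time points twice, and each time point supplies only one observation. We need a process that is Poisson at scales above $c$ and regular at scales below $c$. Algorithm 1 constructs one. Here $\Phi$ is the standard normal distribution function.

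> **Algorithm 1: Random Window** (length $n$, lifetime $c$, rate $\lambda$, sample size $m$)
>
> 1. Set $R=\lceil 2n/c\rceil$ and $\ell=n/R\in[c/3,c/2]$.
> 2. Draw independent $K_a\sim\mathrm{Poi}(\lambda\ell)$ and $g_a\sim\mathcal N(0,1)$ for $0\le a<R$. Extend both sequences with period $R$.
> 3. For $t=(a+\tau)\ell$, with an integer $a\ge0$ and $\tau\in[0,1)$, let $\mu_t$ be the law, given $K$, of
> $$K_0+\dots+K_{a-1}+\mathrm{Bin}\big(K_a,\tfrac{1+\tau}2\big)+\mathrm{Bin}\big(K_{a+1},\tfrac\tau2\big),$$
> where the binomials are independent.
> 4. Set $G(t)=g_a\cos\frac{\pi\tau}2+g_{a+1}\sin\frac{\pi\tau}2$ and
> $$M(t)=\min\{k:\ \mu_t((-\infty,k])>\Phi(G(t))\}.$$
> 5. Set $S=\{1\le i\le n: M(i)>M(i-1)\}$. Return $m$ uniformly chosen distinct elements of $S$ in random order. If $|S|<m$, return $1,\dots,m$.

The variables $K_a$ are a coarse description of a Poisson process. Given this description, the values of its counting function at times at least $c$ apart are independent, with laws $\mu_t$. Step 4 keeps these laws and this independence, but moves slowly through the quantiles. With high probability, $M$ is then the integer part of a function with slope $\lambda\pm O(\sqrt{L/c})$. It therefore increases by zero or one at each step, even for $\lambda$ close to one. For short lifetimes, the appendix combines this construction with moment matching and thinning.

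Processes that imitate some marginals of a Poisson process or of Brownian motion are a classical subject [8, 9], and quantile coupling is a standard tool. What we need in addition is that all joint laws at separated times are preserved while the speed is bounded.

The rate (1) is optimal up to the constant in the exponent.

**Theorem 2.** *There is an absolute $\kappa>0$ such that the following holds for all sufficiently large $n$ and all $c\le n^{1/4}$ dividing $n$. For some $c$-persistent stream, every rule that selects $m$ distinct indices and satisfies (2) with $\delta=1/2$ has*
$$n\ \ge\ m\exp\Big(\kappa\sqrt{\log n/c}+\kappa\log n/c\Big).$$
*This holds even if the rule knows all $\mathcal D_i$ and sees the data.*

**Table 1.** Window length that is necessary and sufficient for selecting $m$ i.i.d. observations, for fixed $\delta$ and $c\le m^{1/4}$.

| Lifetime of concepts | Window length |
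|---|---|
| $c\gg\log m$ | $m\big(1+\Theta(\sqrt{\log m/c})\big)$ |
| $c\asymp\log m$ | $\Theta(m)$ |
| $c\ll\log m$ | $m^{1+\Theta(1/c)}$ |

Applying Theorem 1 independently to two windows gives a finite-sample form of the principle in [1].

**Corollary 1.** *Take any test with $m$ observations per sample, and let $\psi(P,Q)$ be its rejection probability on i.i.d. samples from $P$ and $Q$. Let the stream be $c$-persistent on two disjoint windows $W_1,W_2$ whose lengths satisfy (1). Then the test, applied to the selected observations, satisfies*
$$\big|\,\mathbb P[\text{alarm}]-\psi(\mathcal D_{W_1},\mathcal D_{W_2})\,\big|\le2\delta .$$
*On streams without drift, the difference is zero.*

Up to $2\delta$, the adversary can thus influence the detector only through the window means. The same transfer applies to estimators, confidence sets, and learning algorithms.

### 3.3 Adversarials for All Detectors

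Theorem 2 leaves open whether a different kind of detector could avoid the overhead. Block-based detectors are natural candidates, since they have no window adversarials in the limiting case [1]. The next result rules out every detector.

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and $n\ge3$, and let $c\le\log n$ divide $n$. There is a finite space with an integral probability metric $d$, which separates all distributions, such that the following hold for an absolute constant $C$.*

1. *Some test distinguishes $P=Q$ from $d(P,Q)\ge\varepsilon$, for all $P,Q$ and with error at most $1/3$, from $C\varepsilon^{-3}n^{1-1/(32c)}$ i.i.d. observations per sample.*
2. *Take any detector on $2n$ observations whose false alarm probability on i.i.d. streams is at most $\alpha$. There is a stream, $c$-persistent on both halves $W_1,W_2$, with*
$$d(\mathcal D_{W_1},\mathcal D_{W_2})=1\qquad\text{and}\qquad\mathbb P[\text{alarm}]\le\alpha+1/n .$$

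For fixed $\varepsilon$ and $c=o(\log n)$, the windows exceed the two-sample complexity by an unbounded factor. Together with Corollary 1, this identifies the threshold: *adversarial drift detection costs only a constant factor more than two-sample testing, uniformly over all metrics, exactly when the lifetime of concepts is at least logarithmic in the sample size.*

Hiding a random mixture inside a larger distribution is a known lower bound technique [10, 11]. Here the mixture must stay hidden after $c$ observations from each component, while all i.i.d. alternatives remain easy to test.

## 4 Application to System Monitoring

**Ignoring seasonal drift.** In [1], windows of one week are used to ignore the demand cycle of a water network. Corollary 1 gives a finite-sample guarantee for this design. Suppose that normal operation is periodic, its concepts last $c$ steps, and both windows span whole periods and satisfy (1). At every position of the windows, the stream is persistent on them and their means agree. Any level-$\alpha$ test then raises an alarm at that position with probability at most $\alpha+2\delta$. No model of the cycle is needed beyond its period.

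**Monitoring all windows.** We can also remove the dependence on a particular windowing scheme.

**Corollary 2.** *Let $d$ be an integral probability metric for which $s\ge1/\varepsilon$ observations per sample distinguish $P=Q$ from $d(P,Q)\ge\varepsilon$ with error $1/3$. Let $T\ge2$, $\alpha\in(0,1/2]$, and $c=\lceil\log(T/\alpha)\rceil$. There is a detector for streams of length $T$, with false alarm probability at most $\alpha$, that has the following property for an absolute constant $C'$.*

*Suppose all concepts last at least $c$ steps, and some two disjoint windows of length at least $C'sc$ have means at distance at least $2\varepsilon$. Then an alarm is raised by the end of the later window with probability at least $1-\alpha$.*

**Gradual drift.** The concepts need not be exactly constant. Let $(\tilde{\mathcal D}_i)$ be $c$-persistent on $W$, with the same mean as $(\mathcal D_i)$. By subadditivity of the squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, the bound (2) holds for $(\mathcal D_i)$ with the additional error
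$$\Big(\sum_{i\in W}H^2(\mathcal D_i,\tilde{\mathcal D}_i)\Big)^{1/2}.$$
Suppose, for example, that within each arc the stream moves by $O(1/n)$ per step in Hellinger distance. Averaging over pieces with lengths in $[c,2c)$ shows that the additional error is $O(c/\sqrt n)$.

## 5 Conclusion

We determined how much data is needed for a window-based detector to see only the means of its windows. If concepts last much longer than the logarithm of the sample size, random selection achieves this at vanishing relative cost, for every test and without locating any change point. If they last much less, some metrics admit drift adversarials against all detectors.

The constants in the exponents are not optimized. In particular, for small fixed $c$ our upper bound does not improve on uniform subsampling. The exact exponent for each $c$ remains open, as does the case of dependent observations.

## A Proofs

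All constants implicit in $O(\cdot)$ and $\gtrsim$ are absolute.

### A.1 Proof of Theorem 1

Fix a stream that is $c$-persistent on $W$. Write its arcs as $(t_{b-1},t_b]$ modulo $n$, where
$$0\le t_0<\dots<t_B=t_0+n,\qquad t_b-t_{b-1}\ge c\ge2\ell .$$
The selection does not depend on these times. We use the notation of Algorithm 1.

**Lemma 1 (Poisson counts).** *Given $K$, the increments $M(t_b)-M(t_{b-1})$ have the joint law of the arc counts obtained by placing, for each $0\le a<R$, $K_a$ independent uniform points in $[(a-1)\ell,(a+1)\ell]$ modulo $n$. Unconditionally, they are independent with laws $\mathrm{Poi}(\lambda(t_b-t_{b-1}))$.*

*Proof.* Call the points with index $a$ cell $a$, and let cell $a+R$ be cell $a$ shifted by $n$. Let $\Pi(t)$ count the points of cells $a\ge0$ that are at most $t$.

Given $K$, both $\Pi(t)$ and $M(t)$ have law $\mu_t$. For $M(t)$, this holds because $G(t)$ is standard normal. Both depend only on the randomness with indices $\lfloor t/\ell\rfloor$ and $\lfloor t/\ell\rfloor+1$. For $t_1,\dots,t_B$, these index pairs are disjoint modulo $R$. Hence $(M(t_b))_{b=1}^B$ and $(\Pi(t_b))_{b=1}^B$ have the same conditional law. Both functions increase by $K_0+\dots+K_{R-1}$ over a period, which proves the first claim.

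Unconditionally, each cell is a Poisson process of rate $\lambda/2$ on its interval. The intervals cover the circle twice, so the union is a Poisson process of rate $\lambda$. ∎

Next we bound the speed of $M$. Let $F(t,\cdot)$ be the distribution function of the density $y\mapsto\mu_t(\lfloor y\rfloor)$. Define $Y(t)$ by
$$F(t,Y(t))=\Phi(G(t)).$$
Then $M(t)=\lfloor Y(t)\rfloor$. Both $\mu_t$ and $G(t)$ are continuous in $t$, including at multiples of $\ell$.

We use three standard facts about a sum of $N$ independent Bernoulli variables (see [12]):

- Its mass function is log-concave, and hence so is its distribution function.
- Every mode is within $1$ of the mean (Darroch's theorem).
- Each tail at distance $z$ from the mean has probability at most $e^{-2z^2/N}$ (Hoeffding's inequality).

**Lemma 2 (Bounded speed).** *There are absolute constants $C_0,\gamma_0>0$ with the following property. Let $\lambda\in[1/2,1]$ and $\ell^{-1/2}\le\gamma\le\gamma_0$. If*
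$$|K_a-\lambda\ell|\le\gamma\ell\quad\text{and}\quad|g_a|\le\gamma\sqrt\ell\qquad\text{for all }a,\tag{3}$$
*then $Y$ is Lipschitz and $|Y'-\lambda|\le C_0\gamma$ almost everywhere.*

*Proof.* Fix $t=(a+\tau)\ell$ and $k=\lfloor Y(t)\rfloor$. Up to a shift, $\mu_t$ is the law of a sum $U$ of
$$N=K_a+K_{a+1}=2\lambda\ell+O(\gamma\ell)$$
Bernoulli variables. Their parameters $p_j$ all have time derivative $1/(2\ell)$. For $\gamma_0\le1/10$, the variance is
$$K_a\frac{1-\tau^2}4+K_{a+1}\frac{\tau(2-\tau)}4\ \ge\ \frac{\min(K_a,K_{a+1})}4\ \ge\ \frac\ell{10}.$$
By (3), both $\Phi(G)$ and $1-\Phi(G)$ are at least $e^{-O(\gamma^2\ell)}$. Hoeffding's inequality therefore gives $|k-\mathbb EU|=O(\gamma\ell)$.

*Step 1: neighboring probabilities.* Let $U'$ be $U$, or $U$ with one summand removed. We claim that
$$\frac{\mathbb P[U'=i+1]}{\mathbb P[U'=i]}=1+O(\gamma)\qquad\text{whenever }|i-\mathbb EU|=O(\gamma\ell).\tag{4}$$
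Reweighting the law of $U'$ by $e^{hU'}$ gives another Bernoulli sum. The derivative of its mean in $h$ is its variance, which is at least $e^{-|h|}\operatorname{Var}U'$. For small $\gamma_0$, there is thus $h=O(\gamma)$ such that the tilt $h$ has mean at least $i+2$ and the tilt $-h$ has mean at most $i-1$. By Darroch's theorem and unimodality, both probabilities in (4) are positive and their ratio lies in $[e^{-h},e^h]$.

*Step 2: motion of the law.* Let $U_j$ be $U$ without its $j$-th summand, and write $Y(t)=k+f$. Then
$$-\partial_tF=\frac1{2\ell}\sum_{j=1}^N\big((1-f)\,\mathbb P[U_j=k-1]+f\,\mathbb P[U_j=k]\big).$$
For every $j$, we also have
$$\partial_yF=\mu_t(k)=p_j\,\mathbb P[U_j=k-1]+(1-p_j)\,\mathbb P[U_j=k].$$
By (4), $-\partial_tF/\partial_yF=\frac N{2\ell}(1+O(\gamma))=\lambda+O(\gamma)$.

*Step 3: motion of the quantile.* With $\varphi=\Phi'$, we claim that
$$\mu_t(k)\gtrsim\varphi(G)/\sqrt\ell.\tag{5}$$
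By reflection, assume $u=\Phi(G)\le1/2$. We may also assume $\mu_t(k)\le0.1$. Then $w=\mathbb P[U\le k]$ lies in $[u,0.6]$.

Hoeffding's inequality gives $\mathbb EU-k\le\sqrt{N\log(1/w)/2}$ and $\mathbb P[U\le\mathbb EU+\sqrt N]\ge0.8$. Hence $\mathbb P[U\le k+j]\ge0.8$ for some positive integer $j=O(\sqrt{\ell\log(1/w)})$. Log-concavity of the distribution function yields
$$0.8\le w\big(1+\mu_t(k+1)/w\big)^j .$$
Consequently,
$$\mu_t(k+1)\ge\frac{w\log(0.8/w)}j\gtrsim\frac{w\sqrt{\log(1/w)}}{\sqrt\ell}\ge\frac{u\sqrt{\log(1/u)}}{\sqrt\ell}\gtrsim\frac{\varphi(G)}{\sqrt\ell}.$$
Here we used that $w\sqrt{\log(1/w)}$ increases on $(0,0.6]$, followed by the usual Gaussian tail estimate. Now (4) gives (5).

The function $F$ is continuous and piecewise polynomial, and $\partial_yF>0$ near the graph of $Y$. So $Y$ is locally Lipschitz, and almost everywhere
$$Y'=\frac{\varphi(G)G'-\partial_tF}{\partial_yF}.$$
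At integer values of $Y$, the denominator is a one-sided derivative, which by (4) changes it only by a factor $1+O(\gamma)$. Since (3) gives $|G'|=O(\gamma/\sqrt\ell)$, Steps 2 and 3 show that $Y'=\lambda+O(\gamma)$. ∎

For short lifetimes, (3) is likely to fail somewhere in the window. We then enforce it and repair the low moments. Write $\|\nu\|$ for the total mass of $|\nu|$.

**Lemma 3 (Moving mass).** *Let $\nu$ be a signed measure on $\mathbb Z$, $k_0\in\mathbb Z$, $r\ge1$, and $h\in(0,1]$. If the integral below is finite, there is a signed measure $\nu'$ on $\{k_0,\dots,k_0+r\}$ with the same moments of orders $0,\dots,r$ and*
$$\|\nu'\|\le(6/h)^r\int e^{h|z-k_0|}\,d|\nu|(z).$$

*Proof.* Let $\Lambda_0,\dots,\Lambda_r$ be the Lagrange polynomials of these nodes, and set $\nu'(k_0+i)=\int\Lambda_i\,d\nu$. The moments agree by interpolation. The bound follows from
$$\sum_i|\Lambda_i(z)|\le\frac{2^r(|z-k_0|+r)^r}{r!}\le(2/h)^re^{h(|z-k_0|+r)}.\qquad∎$$

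**Lemma 4 (Selection without failures).** *There are absolute constants $\kappa,\ell_0>0$ with the following property. For $\ell\ge\ell_0$ and $r=\lfloor\kappa\ell\rfloor$, the construction with $\lambda=1/2$ has a periodic modification $(K^*,g^*,M^*)$ such that:*

1. *The variables $K_a^*,g_a^*$ for $0\le a<R$ are independent. Each $K_a^*$ is an integer in $[0,\ell]$ with the first $r$ moments of $\mathrm{Poi}(\ell/2)$.*
2. *Given $K^*$, the value $M^*(t)$ depends only on $g_a^*,g_{a+1}^*$, where $a=\lfloor t/\ell\rfloor$. It lies in the support of $\mu_t$, now formed from $K^*$, and has the same first $r$ moments as $\mu_t$.*
3. *Always $M^*(i)-M^*(i-1)\in\{0,1\}$.*

*Proof.* Fix an absolute $\gamma\le\gamma_0$ so small that $C_0\gamma\le0.1$ and the ratios in (4) are at least $1/2$. We will apply Lemma 3 to two measures $\nu$ that satisfy
$$\int e^{h|z-k_0|}\,d|\nu|\le e^{-\gamma^2\ell/10}\tag{6}$$
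for a small absolute $h$ and all large $\ell$. Given $h$, choose $\kappa$ so that $r+1\le\gamma\ell$ and $(12/h)^r\le e^{\gamma^2\ell/20}$. Put $\beta=2^{-r}/(60\ell)$. For large $\ell$, (6) then gives $\|\nu'\|\le\beta$. We also have $4e^{-\gamma^2\ell/2}\le\beta$.

*The counts.* Let $\nu$ be the restriction of $\mathrm{Poi}(\ell/2)$ to $\{|z-\ell/2|>\gamma\ell\}$, and let $k_0=\lfloor\ell/2\rfloor$. Its mass is at most $2e^{-\gamma^2\ell/4}$. By Cauchy–Schwarz, the integral in (6) is at most $2e^{-\gamma^2\ell/8+O(h\ell)}$, so (6) holds for small $h$.

Each node $k_0,\dots,k_0+r$ has Poisson probability at least $20\beta$. Hence $\mathrm{Poi}(\ell/2)-\nu+\nu'$ is a probability law on $\{|z-\ell/2|\le\gamma\ell\}$ with the required moments. We draw $K_a^*$ from it.

*The quantiles.* Let $g_a^*$ be standard normal conditioned on $|g_a^*|\le\gamma\sqrt\ell$, and form $Y^*$ from $K^*,g^*$. By Lemma 2, its increments over unit time lie in $[0.4,0.6]$.

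Fix $K^*$ and $t$. The law of $Y^*(t)$ has no atoms, and it is within $4e^{-\gamma^2\ell/2}$ in total variation of the density $\mu_t(\lfloor y\rfloor)$. Let $k_0$ be a mode of $\mu_t$, and set
$$\nu=\mu_t-\mathrm{Law}(\lfloor Y^*(t)\rfloor).$$
This measure has total mass zero, and $\|\nu\|\le8e^{-\gamma^2\ell/2}$. It lives on the support of $\mu_t$, which has diameter at most $2\ell$. So (6) holds for small $h$.

We have $\mu_t(k_0)\ge1/(3\ell)$, and (4) gives $\mu_t(k)\ge20\beta$ at all nodes. For $k_0<k\le k_0+r$, each of the intervals $[k-0.1,k]$ and $[k,k+0.1]$ therefore contains $Y^*(t)$ with probability at least $\beta$. We can thus choose $|z_k|\le0.1$ such that
$$\mathbb P[Y^*(t)\ge k+z_k]=\mathbb P[Y^*(t)\ge k]+\nu'([k,\infty)).$$
Put $z_k=0$ for all other $k$, and define
$$M^*(t)=\max\{k:\ Y^*(t)\ge k+z_k\}.$$
Its law is $\mathrm{Law}(\lfloor Y^*(t)\rfloor)+\nu'$, which proves property 2. We make these choices over one period and extend them by $M^*(t+n)=M^*(t)+\sum_{a<R}K_a^*$.

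Finally, $M^*(i-1)=k$ implies $Y^*(i-1)\in[k-0.1,k+1.1]$. Hence $Y^*(i)\in[k+0.3,k+1.7]$, and so $M^*(i)\in\{k,k+1\}$. ∎

**Proof of Theorem 1.** Drawing $m$ indices with replacement, with a fresh observation for each draw, gives exactly $\mathcal D_W^{\otimes m}$. An index repeats with probability at most $m^2/n$. If $n\ge m^2/\delta$, a uniform sample without replacement therefore satisfies (2).

We may now assume $n<m^2/\delta\le e^{2L}$. Then (1) forces $c>C$, so $\ell$ is as large as we need. Put $x=L/c$.

It suffices to find a rate $\rho$ and a data-independent random set $S\subset W$ such that:

- **(a)** the arc counts of $S$ are within $\delta/2$ in total variation of independent $\mathrm{Poi}(\rho(t_b-t_{b-1}))$ variables;
- **(b)** $\mathbb P[\mathrm{Poi}(\rho n)<m]\le\delta/2$.

Indeed, drawing these Poisson numbers of fresh observations from the concepts gives a Poisson process on $\mathcal X$ with intensity $\rho n\mathcal D_W$. Given its size, its points in random order are i.i.d. from $\mathcal D_W$. So $m$ random elements of $S$ satisfy (2).

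*Case 1: $x\le x_0$, for a small absolute $x_0$.* Set $\gamma=\sqrt{24L/\ell}\le\sqrt{72x}$, and run Algorithm 1 with $\rho=\lambda=1-C_0\gamma$. For small $x_0$, the conditions of Lemma 2 on $\lambda$ and $\gamma$ hold. By Poisson and Gaussian tail bounds, (3) fails with probability at most
$$4ne^{-\gamma^2\ell/4}\le4e^{-4L}\le\delta/2 .$$
When (3) holds, Lemma 2 gives $0\le Y'\le1$. All unit increments of $M$ are then zero or one, so the arc counts of $S$ are the increments in Lemma 1. This proves (a).

Since $c\le n$, for small $x_0$ and large $C$ we have
$$\lambda n-2\sqrt{nL}\ \ge\ n\big(1-O(\sqrt x)\big)\ \ge\ ne^{-C\sqrt x}\ \ge\ m .$$
The Poisson lower tail bound gives (b), with probability at most $e^{-2L}$.

*Case 2: $x>x_0$.* Use Lemma 4, and put
$$C_1=4e/\kappa,\qquad\theta=e^{-6L/r}/(2C_1),\qquad\rho=\theta/2 .$$
Form $S$ by keeping each jump time of $M^*$ in $W$ independently with probability $\theta$. Since $r\ge\kappa c/6$ and $x>x_0$, we have $\theta\ge16e^{-Cx}$ for large $C$. Thus $\rho n\ge8(m+L)$, and the Poisson lower tail bound gives (b).

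For (a), we compare probability generating functions in variables $u_1,\dots,u_B$, using the $\ell_1$ norm of their coefficients. This norm is submultiplicative, and every probability generating function has norm one. In a product of such functions, the errors from replacing factors therefore add up.

Let $v_b=1+\theta(u_b-1)$ and $v_{B+1}=v_1$. For $a=\lfloor t_b/\ell\rfloor$, write
$$N_b=K_a^*+K_{a+1}^*\le2\ell,\qquad J_b=M^*(t_b)-\sum_{j<a}K_j^*\in\{0,\dots,N_b\}.$$
Given $K^*$, the $J_b$ are independent, as in Lemma 1. By property 3, the conditional generating function of the arc counts of $S$ is
$$\prod_{b=1}^B\mathbb E\big[v_b^{J_b}v_{b+1}^{N_b-J_b}\,\big|\,K^*\big]$$
times nonnegative powers of the $v_b$ that depend only on $K^*$.

In $v_b^{J}v_{b+1}^{N_b-J}$, the coefficient of $\theta^j$ is a polynomial of degree at most $j$ in $J$. Its norm is at most $2^j\binom{N_b}j\le(4\ell)^j/j!$. Replace the law of $M^*(t_b)$ by $\mu_{t_b}$. By property 2, the terms with $j\le r$ do not change. The factor thus changes by at most
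$$2\sum_{j>r}\frac{(4\ell\theta)^j}{j!}\le2\sum_{j>r}(C_1\theta)^j\le2e^{-6L}.\tag{7}$$

After these $B$ replacements, the first part of Lemma 1 applies. Averaging over $K^*$ gives the generating function
$$\prod_{a<R}\mathbb E\,(1+\theta\zeta_a)^{K_a^*},\qquad\zeta_a=\sum_bq_{ab}(u_b-1),$$
where $q_{ab}$ is the probability that a point of cell $a$ falls in arc $b$. Each $\zeta_a$ has norm at most $2$.

Now replace each $K_a^*$ by a $\mathrm{Poi}(\ell/2)$ variable. Under both laws, $\mathbb E\binom Kj\le\ell^j/j!$, and by property 1 these expectations agree for $j\le r$. So (7) also bounds each of these $R$ replacements.

The result is the generating function of independent $\mathrm{Poi}(\rho(t_b-t_{b-1}))$ variables. Since $B+R\le n$, the total error is at most $2ne^{-6L}\le\delta/2$. This proves (a). ∎

### A.2 Proof of Theorem 2

Use $B=n/c$ distinct point masses, each for $c$ steps. Any selection contains each symbol at most $c$ times. Put $j=c+1$ and $p=\mathbb P[\mathrm{Bin}(m,1/B)=j]$.

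By Mallows' inequality [13], the probability that all counts of a multinomial vector are at most $c$ is at most the product of the individual probabilities. An i.i.d. sample therefore has all counts at most $c$ with probability at most $e^{-Bp}$. So (2) with $\delta=1/2$ requires $Bp\le\log2$.

If $m\le2c^2\le2\sqrt n$, the claim is immediate. Otherwise, let $\rho=m/n=e^{-y}$. We have
$$\binom mj\ge\frac{(m-c)^j}{j!}\ge\frac{m^j}{4\,j!},\qquad(1-1/B)^{m-j}\ge e^{-\rho c-1}.$$
Together with $j!\le e\,j^{j+1/2}e^{-j}$ and $(c/j)^j\ge1/4$, this gives
$$p\ge\frac{1}{16e^2\sqrt j}\exp\big(-j(e^{-y}-1+y)\big).$$
Since $B/\sqrt j\gtrsim n^{5/8}$ and $j\le2c$, it follows for large $n$ that
$$\frac{\log n}{4c}\le e^{-y}-1+y\le\min(y,y^2/2).$$
Hence $\log(n/m)=y\gtrsim\sqrt{\log n/c}+\log n/c$. ∎

### A.3 Proof of Theorem 3

Let $A\ge4$ be a large absolute constant, and put
$$B=\frac nc,\quad h=2c+2,\quad p=n^{-1/(8h)},\quad\omega=\frac\varepsilon{16hB},\quad s=\frac{Ap}\omega,\quad\gamma=\frac{\varepsilon n^{-1/8}}{200}.$$
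Since $4\le h\le4c\le4\log n$, we have $n^{-1/32}\le p\le e^{-1/32}$ and $s\le64A\varepsilon^{-1}n^{1-1/(32c)}$.

**The metric.** Let $q\to\infty$ with all other parameters fixed. On a space $\mathcal X$ of $q^3$ points, draw $q^h$ sets $E_j$. Each contains each point independently with probability $q^{-2}$. With probability tending to one, the following properties hold.

- **(E1)** Every set has $(1+o(1))q$ points, and every $c$ distinct points lie in $(1+o(1))q^2$ sets.
- **(E2)** All but an $o(1)$ fraction of the ordered pairs of sets are disjoint.
- **(E3)** For $v,t\le400s$, any $v$ points and $t$ sets have at most $(3v+ht)/2$ incidences.

Property (E1) follows from Chernoff bounds and a union bound over polynomially many events. Property (E2) follows from Markov's inequality, since two sets with different indices meet with probability at most $1/q$.

For (E3), the probability that some $v$ points and $t$ sets have at least $i$ incidences is at most $2^{vt}q^{3v+ht-2i}$. This tends to zero when $2i>3v+ht$, and there are finitely many pairs $(v,t)$.

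Fix such a family for large $q$. Let $\mathcal F$ consist of the indicators of singletons and of unions of at most $B$ pairwise disjoint sets $E_j$. Let $d$ be the resulting metric. The singletons ensure that it separates distributions.

**Statement 2.** Choose $2B$ of the sets independently and uniformly. Let the stream be uniform on each in turn, for $c$ steps. By (E1), one segment produces any given tuple of $c$ distinct points with probability
$$(1+o(1))\,q^2\cdot q^{-h}\cdot q^{-c}=(1+o(1))\,|\mathcal X|^{-c}.$$
Averaged over the choice of sets, the $2n$ observations are therefore within $o(1)$ in total variation of an i.i.d. uniform stream. The average alarm probability is at most $\alpha+o(1)$.

By (E2), the chosen sets are pairwise disjoint with probability $1-o(1)$. In that case, the union of the first $B$ sets shows that $d(\mathcal D_{W_1},\mathcal D_{W_2})=1$. The error terms do not depend on the detector. For large $q$, some disjoint choice thus has alarm probability at most $\alpha+1/n$.

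**Statement 1: the test.** Write $\mu=(P+Q)/2$ and $\Delta=P-Q$. Draw $\mathrm{Poi}(s)$ observations from $\mu$. If this number exceeds $100s$, which has probability at most $0.01$, accept without drawing them. Otherwise, let $V$ be the set of observed points, and put $v=|V|$. Call a set $E_j$ *rich* if it contains at least $h$ points of $V$.

The number $t$ of rich sets satisfies $ht\le3v$. Otherwise, $V$ and $\lfloor3v/h\rfloor+1$ rich sets would violate (E3). Moreover, at most $ht$ points of $\mathcal X$ lie in two or more rich sets. Otherwise, $ht+1$ such points and the rich sets would violate (E3). Hence the rich sets and the singletons of $V$ generate a partition of $\mathcal X$ with at most
$$v+ht+t+1\le5v+1$$
parts.

On fresh observations, run a closeness test on this partition. By [7], $O(k^{2/3}/\gamma^2)$ observations distinguish equality from $\ell_1$ distance at least $\gamma$ on $k$ symbols, with error $0.1$. The total number of observations is
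$$O\big(s+s^{2/3}/\gamma^2\big)=O\big(s+\varepsilon^{-3}n^{11/12}\big)=O\big(\varepsilon^{-3}n^{1-1/(32c)}\big).$$
If $P=Q$, the test accepts with probability at least $0.9$. It remains to show that, if $d(P,Q)\ge\varepsilon$, the partition retains $\ell_1$ distance $\gamma$ with probability at least $0.97$.

**Statement 1: the signal.** We construct disjoint *items*, each a singleton or a set $E_j$, with positive weights of total at least $\varepsilon/4$. An item of weight $a$ will satisfy $a\le|\Delta(\text{item})|$. It will also contain disjoint *groups* of $\mu$-mass at least $\max(\omega,a/(4h))$ each: one group for a singleton and $h$ groups for a set $E_j$.

Let $H=\{x:\mu(x)\ge\omega\}$. If $\sum_{x\in H}|\Delta(x)|\ge\varepsilon/2$, use the singletons of $H$ with their nonzero weights $|\Delta(x)|\le2\mu(x)$.

Otherwise, no singleton witnesses $d(P,Q)\ge\varepsilon$, since it would lie in $H$. After exchanging $P$ and $Q$ if necessary, there are thus at most $B$ disjoint sets $E_j$ with $\sum_j\Delta(E_j)\ge\varepsilon$. Put
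$$a_j=\Delta(E_j)-\sum_{x\in E_j\cap H}|\Delta(x)|,$$
and keep those with $a_j\ge\varepsilon/(4B)$. Their total weight is at least $\varepsilon/4$, and
$$\mu(E_j\setminus H)\ge\Delta(E_j\setminus H)/2\ge a_j/2 .$$
Every point outside $H$ has mass below $\omega\le a_j/(4h)$. We can therefore greedily form $h$ disjoint groups in $E_j\setminus H$, each with mass in $[a_j/(4h),a_j/(2h))$.

Call an item *found* if $V$ meets all its groups. A found item is an observed singleton or a rich set, so it is a union of parts. The $\ell_1$ distance on the partition is thus at least the total weight $Z$ of the found items.

By Poissonization, the groups are hit independently. Each is hit with probability at least $1-e^{-Ap}\ge p$, where we use $A\ge4$ and $p\le e^{-1/32}$. So each item is found with probability at least $p^h=n^{-1/8}$, and $\mathbb EZ\ge50\gamma$.

If all weights are at most $\gamma$, then $\operatorname{Var}Z\le\gamma\,\mathbb EZ$. Chebyshev's inequality gives $\mathbb P[Z<\gamma]\le50/49^2<0.03$.

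If some item has weight above $\gamma$, it suffices to find that item. It is missed with probability at most
$$h\exp\Big(-\frac{s\gamma}{4h}\Big)\le4\log n\cdot\exp\Big(-\frac{A\,n^{27/32}}{50\log n}\Big).$$
For large $A$, this is at most $0.03$ for all $n\ge3$. The total error is at most $0.01+0.03+0.1<1/3$. ∎

### A.4 Proof of Corollary 2

A majority vote gives a test with $m=O(sc)$ observations per sample and error at most $\alpha/(2T^4)$. We may assume $m\le T$, since otherwise the power claim is vacuous for large $C'$.

Put $\delta=\alpha/4$. Then $L\le2c$, so (1) holds for all window lengths above some $n_0=O(sc)$. Apply Corollary 1 to every pair of disjoint windows of length at least $n_0$, at the time the later one ends. Without drift, the selected samples are exactly i.i.d. There are at most $T^4$ pairs, so the false alarm probability is at most $\alpha$.

Now take two windows as in the statement. At each end of each window, remove the part of the outermost segment that lies in the window if it is shorter than $c$. The stream is $c$-persistent on the trimmed windows, and for large $C'$ their lengths are at least $n_0$.

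Trimming changes each mean by at most $2/(C's)\le\varepsilon/2$ in total variation, and hence in $d$. The trimmed means therefore have distance at least $\varepsilon$. By Corollary 1, this pair raises an alarm with probability at least $1-\alpha/2-2\delta=1-\alpha$. ∎
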